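\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tO}{\tilde O}

\begin{document}
\title{Batch Size, Win Counts and the Reserve Price Determine the Regret Exponent of Multi-platform Bidding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An advertiser spends a budget $B$ on $m$ platforms over $T$ rounds. In each round, its bid on a platform enters $k$ i.i.d.\ second-price auctions with reserve $p_0\in(0,1)$, and only the total spend and total value of this batch are reported. Prices and values lie in $[0,1]$, and the value of an impression may depend on its price. We determine the minimax regret exponent for every fixed $k$ and $p_0$. It is
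\[
\alpha=\frac{2\kappa-2}{3\kappa-2},
\]
where $\kappa$ is an effective batch size. If the number of wins is also reported, or $p_0\ge 1/2$, or $k=1$, then $\kappa=\max\{k,2\}$. Otherwise $\kappa=k+\min\{k,\lceil 1/p_0\rceil-1\}$. Thus the exponents form an infinite hierarchy from $1/2$ towards $2/3$, and with a low reserve, withholding the win count is as harmful as doubling the batch.

For $n$ possible bids and $B\ge m$, we give an algorithm with regret $\tO(\min\{\sqrt{mnB},\,m^{1-\alpha}B^{\alpha}\})$. For continuous bids and bounded price densities its regret is $\tO(m^{1-\alpha}B^\alpha)$. When $n$, $B/m$ and $mT/B$ exceed a constant, we prove lower bounds that match up to logarithms in the first case above, and up to an arbitrarily small power of $B/m$ in the second. The rate $m^{1/3}B^{2/3}$, previously proposed as optimal, is therefore beaten at every fixed batch size, but its exponent is the correct limit for large batches.
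\end{abstract}

\section{Introduction}

An advertiser who runs one campaign on several platforms seldom sees individual auctions. Its bidding engine fixes a bid for each platform, the bid is entered in a whole batch of auctions, and two numbers come back: the money spent and the value obtained. Avadhanula, Colini-Baldeschi, Leonardi, Sankararaman and Schrijvers \cite{ACLSS} made this loop the basis of a bandit model for multi-platform bidding. With $m$ platforms, budget $B$ and a constant reserve price, their algorithm has regret $\tO(\sqrt{mnB})$ for $n$ bids and $\tO(m^{1/3}B^{2/3})$ for continuous bids. They stress that it needs no report of which auctions were won, and they sketch a matching lower bound for continuous bids.

That algorithm learns about a bid only by submitting it. With itemized reports this is wasteful: a high bid shows what every lower bid would have obtained, and square-root regret is possible in the unbudgeted problem \cite{WPR,FPS}. A batch total mixes cheap and expensive impressions, and it is not clear how much of this side information survives. So the best regret attainable from the reports that motivate \cite{ACLSS} has remained unknown. So has the value of the win information that their algorithm does without.

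We answer both questions for batches of fixed size. Aggregation destroys the side information gradually, and its effect is captured by a single integer.

\paragraph{Modeling Choices.}
The formal model of \cite{ACLSS} draws one price and one independent value per platform and round. We change it in two ways. First, we make the batch explicit: each bid enters exactly $k$ auctions. Second, we let the value of an impression depend on its price, as it does when competitors recognize valuable users. Our upper bounds include independent values. Our lower bounds use the dependence, and Proposition~\ref{prop:escape} shows that they must. We treat $k$ and the reserve $p_0$ as constants.

\subsection{Overview of Contributions}

Prices and bids are at most $1$. Let
\[
j=\max\{i\le k:\ ip_0<1\}
\]
be the largest number of wins that can cost less than $1$ in total. We say that single wins are \emph{visible} if win counts are reported or $j=1$, and \emph{hidden} otherwise. Define
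\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}\max\{k,2\}&\text{(visible)},\\ k+j&\text{(hidden)},\end{cases}
\qquad \gamma=1-\frac2\kappa,\qquad \alpha=\frac{1+\gamma}{2+\gamma}=\frac{2\kappa-2}{3\kappa-2}.
\end{equation}
The first values of $\alpha$ are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
batch size $k$ & 1&2&3&4&5&$\to\infty$\\
\midrule
win counts reported, or $p_0\ge1/2$ & $1/2$&$1/2$&$4/7$&$3/5$&$8/13$&$2/3$\\
totals only, $p_0<1/k$ & $1/2$&$3/5$&$5/8$&$7/11$&$9/14$&$2/3$\\
\bottomrule
\end{tabular}
\end{center}

\begin{itemize}
\item \textbf{Algorithm and regret analysis.} For any set of $n$ positive bids and any $B\ge m$, we obtain regret $\tO(\min\{\sqrt{mnB},m^{1-\alpha}B^\alpha\})$ against the optimal dynamic policy (Theorem~\ref{thm:upper}). The horizon enters only through logarithms, so the bound covers small budgets $B\ll T$. For continuous bids and bounded price densities the regret is $\tO(m^{1-\alpha}B^\alpha)$ (Theorem~\ref{thm:cont}). This is polynomially smaller in $B/m$ than the bound of \cite{ACLSS}, for every fixed $k$.

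\item \textbf{Lower bounds.} When $n$, $B/m$ and $mT/B$ exceed a constant, these bounds cannot be improved in the worst case, even if the price distribution is known (Theorem~\ref{thm:lower}). The remaining gap is logarithmic when single wins are visible. When they are hidden, there is also a factor $(B/m)^{\eta}$, for any fixed $\eta>0$. The exponent is exact in both cases.

\item \textbf{The value of reporting.} For $k\ge2$ and $p_0<1/k$, batches of size $k$ without win counts have the same exponent as batches of size $2k$ with them. Without counts, the exponent drops each time the reserve reaches one of $1/k,\dots,1/3,1/2$. Once $p_0\ge 1/2$, counts no longer affect it.
\end{itemize}

Here is an informal account of \eqref{eq:kappa}. Suppose we want to evaluate all bids to accuracy $\eps$ while testing only about $K$ of them. We test the top $K$ bids, spaced $\eps$ apart in win probability. This brings us to a bid that loses with probability $\sigma=K\eps$. At that bid, a batch with exactly one win occurs with probability about $\sigma^{k-1}$, and such a batch is an itemized report. These rare batches describe all lower bids, with an error that accumulates along the price axis. Another $K$ direct tests keep the accumulation in check, provided that $K^2\sigma^{k-2}\ge1$. This gives $K=\eps^{-(1-2/k)}$.

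Without counts, one expensive win looks like up to $j$ cheap wins. We separate the two by interpolating across $j$ different bids, and the resulting noise replaces $k$ by $k+j$. The lower bound shows that neither loss can be avoided.

\subsection{Additional Related Work}

\paragraph{Bidding with unknown values.}
Weed et al.\ \cite{WPR} and Feng et al.\ \cite{FPS} obtain square-root regret without a budget, from feedback on individual auctions. Vijayan et al.\ \cite{Vijayan} add budget and return-on-spend constraints, assuming that each auction reveals its allocation and payment curves. Cesa-Bianchi et al.\ \cite{transparency} classify disclosure rules in first-price auctions and find the rates $\sqrt T$, $T^{2/3}$ and $T$. Other exponents are known to occur in general partial monitoring games \cite{Lattimore}. Here infinitely many arise from one auction format.

\paragraph{Multiple platforms and aggregated reports.}
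Susan et al.\ \cite{Susan} treat non-truthful platforms with known values and full information. Deng et al.\ \cite{Deng} learn per-channel budgets from per-channel totals, with accuracy $O(T^{-1/3})$. Huang et al.\ \cite{Huang} study pure exploration when totals are summed across platforms. Heymann and Sakhi \cite{HS} observe only the total value of an episode, but see individual wins and prices. We know of no earlier bound in which the regret exponent depends on the number of auctions in a report.

\paragraph{Bandits with knapsacks.}
The framework is due to Badanidiyuru et al.\ \cite{BKS}, and its semi-bandit version to Sankararaman and Slivkins \cite{SS}. We control the budget by gradient steps on a Lagrange multiplier, as in \cite{BLM}. The Lagrangian reduction of \cite{ISSS} needs a primal learner for adversarial rewards. Ours works only for stochastic rewards, so we round the multiplier to an adaptive grid.

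\paragraph{Tools.}
Recovering a distribution from random sums by a convolution series is known as decompounding \cite{BG}. We use it when bids rarely win. We also use barycentric spanners \cite{AK}, applied to approximate linear models as in \cite{LSW}. The lower bound hides a bump among many locations, as in \cite{Kleinberg,Auer}. The new work there is to bound what a batch total reveals about bumps below the submitted bid.

\section{Ad Platform Optimization from Batch Totals}

Fix an integer $k\ge1$ and $p_0\in(0,1)$, both known to the advertiser, and put $\Lambda=1/p_0$. Platform $i\in[m]$ has an unknown distribution $\cD_i$ of price--value pairs $(p,v)\in[p_0,1]\times[0,1]$. The bid set $\cB\subset[0,1]$ consists of $0$ and $n\ge1$ positive bids. Section~\ref{sec:cont} treats $\cB=[0,1]$.

In round $t\le T$ the advertiser chooses a bid $b_t(i)\in\cB$ for each platform. The platform draws $k$ pairs from $\cD_i$, and all draws are independent. The advertiser wins the pairs with $p\le b_t(i)$. The \emph{report} of the platform is $(C,R)$, the sum of the prices and the sum of the values of the pairs won. If win counts are reported, it also contains their number $N$.

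Let $C_t$ and $R_t$ be the spend and value of round $t$, summed over platforms. The campaign ends at the first round $\tau$ in which cumulative spend exceeds $B$, and the value of that round is forfeited. If this never happens, $\tau=T$. The regret is $OPT$ minus the expected value collected, where $OPT$ is the supremum of this expectation over all policies that know the $\cD_i$. Spend through round $\tau$ is at most $B+km$, and forfeiting a round costs at most $km$.

For one platform and a multiplier $\lambda\in[0,\Lambda]$, write
\begin{gather*}
F(b)=\Pr[p\le b],\qquad s(b)=1-F(b),\\
c(b)=\E[p\,\ind\{p\le b\}],\qquad u(b)=\E[(v-\lambda p)\ind\{p\le b\}].
\end{gather*}
The observable quantity $U=R-\lambda C$ has $|U|\le k\Lambda$. At bid $b$ we have $\E C=kc(b)$ and $\E U=ku(b)$. For $b\le b'$,
\begin{equation}\label{eq:lip}
0\le c(b')-c(b)\le s(b)-s(b'),\qquad |u(b')-u(b)|\le\Lambda^2\,(c(b')-c(b)).
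\end{equation}

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ may depend on $k$ and $p_0$. The notation $\tO(\cdot)$ also hides powers of $\ln(2mnT)$. We write
\[
\psi(x)=\min\{\sqrt{nx},\,x^\alpha\},\qquad \Psi=m\,\psi(B/m)=\min\{\sqrt{mnB},\,m^{1-\alpha}B^\alpha\}.
\]

\section{Discrete Bid Spaces}\label{sec:discrete}

If $B\ge kmT$, always submitting the highest bid is optimal. So we assume $m\le B\le kmT$, and put $\rho=B/T$. The algorithm has three layers.

The first layer, \textsc{Survey}$(A,\eps)$, works on one platform with a fixed $\lambda$. It submits only bids in $A\subseteq\cB$, and returns estimates $\hat u$ that are within $\beta_1\eps$ of $u$ throughout $A$. Here $\beta_1\ge8\Lambda$ is a constant. Section~\ref{sec:survey} constructs it.

The second layer, \textsc{Learner}$(\lambda)$, is an elimination algorithm. It starts with $A_0=\cB$. In stage $r=0,1,\dots$ it runs \textsc{Survey}$(A_r,\eps_r)$ with $\eps_r=2^{-r-5}$, inserting one extra play of $\max A_r$ before each bid of the survey. It then sets
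\[
A_{r+1}=\{b\in A_r:\ \hat u(b)\ge\max\nolimits_{A_r}\hat u-2\beta_1\eps_r\}.
\]
The extra plays let us bound regret in terms of money spent.

The third layer, Algorithm~\ref{alg:main}, chooses $\lambda$. It partitions $[0,\Lambda]$ into dyadic \emph{cells}. A cell $I$ has left endpoint $\ell_I$ and width $w_I$. It owns two counters $X_I^0,X_I^1$, initially zero, and one copy of \textsc{Learner}$(\ell_I)$ for each platform. These copies are paused when $I$ is not in use.

\begin{algorithm}[h]
\caption{Bidding from batch totals, with threshold $\Gamma$}\label{alg:main}
\begin{algorithmic}
\STATE Set $y_1=0$, and start with the single cell $[0,\Lambda]$.
\FOR{$t=1,\dots,\tau$}
\STATE Let $I$ be the current cell containing $y_t$. Set $\lambda_t=\ell_I$ and $a_t=(y_t-\ell_I)/w_I$.
\STATE On each platform, submit the next bid of $I$'s learner and give it the report.
\STATE Set $x_t=C_t-\rho$. Add $(1-a_t)x_t$ to $X_I^0$ and $a_tx_t$ to $X_I^1$.
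\STATE Let $y_{t+1}$ be the projection of $y_t+x_t/\sqrt{mB}$ onto $[0,\Lambda]$.
\STATE If $w_I\max\{|X_I^0|,|X_I^1|\}>\Gamma$, split $I$ into two new cells.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The survey}\label{sec:survey}

Let $L$ be a sufficiently large constant times $\ln(2mnT)$. Suppose $|X|\le M$ and $\Pr[X\ne0]\le\pi$. By Bernstein's inequality, the mean $\hat X$ of $\nu$ independent copies satisfies
\begin{equation}\label{eq:bern}
|\hat X-\E X|\le M\big(\sqrt{\pi L/\nu}+L/\nu\big)
\end{equation}
except with probability $2e^{-L/2}$. In particular, if $L/\nu\le\delta$, an event of probability $Q$ has empirical frequency $\hat Q$ with
\begin{equation}\label{eq:freq}
Q\le2\hat Q+3\delta,\qquad \hat Q\le2Q+2\delta .
\end{equation}
Every sample below is fresh, and its size is fixed before it is drawn. A learner draws at most $T$ samples and computes $O(n^2)$ means from each. We call its run \emph{clean} if all these means satisfy \eqref{eq:bern}. This fails with probability at most $(2mT)^{-3}$.

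The linear relations that we find below have unknown coefficients. The next lemma removes the need to estimate them.

\begin{lemma}\label{lem:spanner}
Suppose each bid $b$ in a finite set $S$ has a known \emph{anchor} bid $a(b)$ and a known vector $\phi(b)\in\mathbb R^d$, where $d=O(1)$. Suppose that for some unknown $\omega\in\mathbb R^d$,
\[
|u(b)-u(a(b))-\langle\omega,\phi(b)\rangle|=O(\eps)\qquad\text{for all }b\in S.
\]
Then we can choose at most $d$ bids in $S$ such that $O(\eps)$-accurate values of $u$ at these bids and at the anchors give $O(\eps)$-accurate values on all of $S$.
\end{lemma}
\begin{proof}
Among the vectors $\phi(b)$, choose a basis $\phi(b_1),\phi(b_2),\dots$ of their span with maximum volume. By Cramer's rule, $\phi(b)=\sum_l\theta_l\phi(b_l)$ with computable coefficients $|\theta_l|\le1$. Hence $u(b)=u(a(b))+\sum_l\theta_l\,(u(b_l)-u(a(b_l)))+O(\eps)$.
\end{proof}

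\begin{lemma}\label{lem:survey}
Let $\eps\le1/32$, $q=F(\max A)$ and $K=\min\{n,\lceil\eps^{-\gamma}\rceil\}$. There is a procedure that submits only bids in $A$ and, in a clean run, estimates $u$ on $A$ with error $O(\eps)$. Its duration is at least $1/\eps$, and one of the following holds:
\begin{enumerate}
\item the duration is $\tO(q/\eps^2+1/\eps)$;
\item $q\ge1/(16k)$ and the duration is $\tO(K\eps^{-2}\log(1/\eps))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Play $\bar b=\max A$ for $\lceil L/\eps\rceil$ rounds. Let $\hat f$ be the frequency of the event $C>0$, whose probability is $f=1-(1-q)^k\in[q,kq]$. By \eqref{eq:freq}, the number $\bar f=2\hat f+3\eps$ satisfies $f\le\bar f\le4f+7\eps$. If $\bar f\le1/2$ or $k=1$, we perform Step 1. Otherwise $q\ge1/(16k)$, and we perform Steps 2 and 3.

\medskip\noindent\emph{Step 1: rare wins.}
At bid $\bar b$, let $\mu$ be the law of the payment in one auction and $P$ the law of $C$. Define signed measures by $\xi(dx)=\E[v-\lambda p;\ p\in dx,\ p\le\bar b]$ and $G(dx)=\E[U;\ C\in dx]$. Then
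\[
P=\mu^{*k},\qquad G=k\,\xi*\mu^{*(k-1)},\qquad u(b)=\xi([0,b])\quad(b\le\bar b).
\]
We claim that on $[0,1]$, with $d=\lfloor\Lambda\rfloor$,
\begin{equation}\label{eq:series}
\xi=\sum_{l=0}^d\omega_l\,G*P^{*l},\qquad \omega_l=O(1).
\end{equation}
For $k=1$ this holds because $\xi=G$. Otherwise, work in the convolution algebra of finite signed measures on $[0,\infty)$, modulo those carried by $(1,\infty)$. Write $\mu=(1-q)(\mathbf 1+H_1)$ and $P=(1-f)(\mathbf 1+H)$, where $\mathbf 1$ is the unit mass at $0$. Both $H_1$ and $H$ are carried by $[p_0,\infty)$, so their $(d+1)$st powers vanish. Since $(\mathbf 1+H_1)^k=\mathbf 1+H$, the binomial series gives
\[
\xi=\frac{(1-q)^{1-k}}k\ G*\sum_{l=0}^d\binom{1/k-1}{l}H^{*l}.
\]
Substituting $H=P/(1-f)-\mathbf 1$ and using $q\le f\le1/2$ proves \eqref{eq:series}.

For independent reports $(C_0,U_0),\dots,(C_d,U_d)$ at $\bar b$, we have
\[
(G*P^{*l})([0,b])=\E[U_0\,\ind\{C_0+\dots+C_l\le b\}].
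\]
Estimate these $d+1$ numbers, for every $b\in A$, from $\nu=\lceil L\bar f/\eps^2\rceil$ groups of $d+1$ reports. Since $\Pr[U_0\ne0]\le\bar f$ and $\bar f\ge\eps$, the errors are $O(\eps)$. Apply Lemma~\ref{lem:spanner} to these estimates, with anchor $0$, where $u(0)=0$ is known. At every bid in $A$ we have $\Pr[U\ne0]\le\bar f$, so $\nu$ plays suffice for each bid that the lemma selects. This gives the first alternative.

\medskip\noindent\emph{Step 2: the highest bids.}
To \emph{measure} a bid is to play it $\lceil L/\eps^2\rceil$ times. This gives $\hat c$ within $2\eps$ of $c$, and $\hat u$ within $2\Lambda\eps$ of $u$. A bid is measured at most once. If $K=n$, we measure all of $A$ and are done. So assume $K=\lceil\eps^{-\gamma}\rceil$.

Measure $a_0=\max A$ and $\min A$, and sweep downwards as follows. Given $a_l$, if $\hat c(\min A)>\hat c(a_l)-5\eps$, assign the estimate $\hat u(a_l)$ to all of $A\cap[0,a_l]$ and finish. Otherwise, use binary search, measuring $O(\log 2n)$ bids, to find consecutive elements $a_{l+1}<a'\le a_l$ of $A$ with
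\[
\hat c(a_{l+1})\le\hat c(a_l)-5\eps<\hat c(a').
\]
Assign $\hat u(a_l)$ to $A\cap[a',a_l]$. Every bid that receives $\hat u(a_l)$ has $c$ within $9\eps$ of $c(a_l)$, so its error is $O(\eps)$ by \eqref{eq:lip}. Also $c(a_l)-c(a_{l+1})\ge\eps$, and hence $s(a_{l+1})-s(a_l)\ge\eps$.

If the sweep has not finished after $kK$ steps, put $z_l=a_{lK}$ for $l\in[k]$, and $\sigma=K\eps$. Then
\begin{equation}\label{eq:sep}
z_1<1,\qquad s(z_1)\ge\sigma,\qquad s(z_{l+1})-s(z_l)\ge\sigma .
\end{equation}
It remains to treat $A'=A\cap[0,z_k]$.

\medskip\noindent\emph{Step 3: the remaining bids.}
Put $\delta=\eps^2/K$. From $\sigma\ge\eps^{2/\kappa}$ and $\kappa\ge2$ we get
\begin{equation}\label{eq:balance}
\delta\le\sigma^\kappa/K,\qquad \sigma^{1-\kappa/2}\le K .
\end{equation}
To \emph{probe} a bid $z<1$ is to play it $\lceil L/\delta\rceil$ times. Consider an interval $J=(b,a]$ with endpoints in $\cB$ and $a\le z$. For independent auctions $(p_1,v_1),(p_2,v_2),\dots$, define
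\[
\pi_i(J)=\Pr[p_1+\dots+p_i\in J],\qquad
M_i(J)=\E\Big[\sum_{h\le i}(v_h-\lambda p_h);\ p_1+\dots+p_i\in J\Big].
\]
Our target is $M_1(J)=u(a)-u(b)$. Prices whose sum lies in $J$ are each at most $z$. Therefore, at bid $z$,
\begin{equation}\label{eq:poly}
\begin{aligned}
\Pr[N=i,\ C\in J]&=\tbinom ki s(z)^{k-i}\pi_i(J),\\
\E[U;\ N=i,\ C\in J]&=\tbinom ki s(z)^{k-i}M_i(J).
\end{aligned}
\end{equation}
Only $1\le i\le j$ can contribute, since $J\subset(0,1)$. The numbers $\pi_i(J)$ and $M_i(J)$ do not depend on $z$.

In both cases below we cut bids into \emph{blocks} greedily. The largest remaining bid $a$ becomes an anchor. Its block consists of all remaining bids $b$ for which $(b,a]$ satisfies a stated upper bound on empirical frequencies.

\medskip\noindent\emph{Step 3(a): hidden single wins, $\kappa=k+j$.}
Probe $z_1,\dots,z_j$. Write $s_l=s(z_l)$, and at bid $z_l$ let $Q_l(J)=\Pr[C\in J]$ and $G_l(J)=\E[U;\ C\in J]$. By \eqref{eq:poly}, $s_l^{j-k}G_l(J)$ is the value at $s_l$ of the polynomial $s\mapsto\sum_{i=1}^j\binom ki M_i(J)s^{j-i}$. Its coefficient of $s^{j-1}$ is $kM_1(J)$. Lagrange interpolation and \eqref{eq:sep} give
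\[
M_1(J)=\sum_{l=1}^j\omega_lG_l(J),\qquad
\omega_l=\frac{s_l^{j-k}}{k\prod_{l'\ne l}(s_l-s_{l'})},\qquad |\omega_l|\le s_l^{j-k}\sigma^{1-j}.
\]
Cut $A'$ into blocks under the condition that $\hat Q_l((b,a])\le\hat Q_l((0,z_k])/K$ for all $l\le j$. The interval between two consecutive anchors violates this for some $l$, and these intervals are disjoint. So there are at most $jK+1$ blocks.

By \eqref{eq:poly}, $Q_l((0,z_k])\le2^ks_l^{k-j}$. By \eqref{eq:balance}, $\delta\le s_l^{k-j}/K$. Hence \eqref{eq:freq} gives $Q_l(J)=O(s_l^{k-j}/K)$ for each interval $J=(b,a(b)]$. Now \eqref{eq:bern} and \eqref{eq:balance} yield
\[
|\omega_l|\,|\hat G_l(J)-G_l(J)|
=O\Big(s_l^{j-k}\sigma^{1-j}\sqrt{s_l^{k-j}\delta/K}\Big)
=O\big(\sigma^{1-\kappa/2}\eps/K\big)=O(\eps).
\]
So Lemma~\ref{lem:spanner} applies with $\phi(b)=(\hat G_l((b,a(b)]))_{l\le j}$. We measure the anchors and at most $j$ other bids.

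\medskip\noindent\emph{Step 3(b): visible single wins, $\kappa=k\ge2$.}
Here the event $\{N=1,\ C\in J\}$ can be read from the report. We work in passes $h=0,1,\dots$, with $\sigma_h=2^h\sigma$. In pass $h$, the largest untreated bid $z$ will satisfy $s(z)\ge\sigma_h$. This holds for $h=0$ by \eqref{eq:sep}.

Probe $z$, and let $Q(J)$ and $G(J)$ be the two quantities in \eqref{eq:poly} with $i=1$. Then $M_1(J)=\omega G(J)$, where $\omega=1/(ks(z)^{k-1})$. Put $\theta=\sigma_h^k/K$, which is at least $\delta$. Cut blocks under the condition $\hat Q((b,a])\le\theta$, and keep the first $2^{k+2}K$ of them. For $J=(b,a(b)]$ we have $Q(J)\le5\theta$, so
\[
\omega\,|\hat G(J)-G(J)|=O\big(\sigma_h^{1-k}\sqrt{\theta\delta}\big)=O\big(\sigma_h^{1-k/2}\eps/K\big)=O(\eps).
\]
Lemma~\ref{lem:spanner} treats these blocks with $O(K)$ measurements.

If untreated bids remain, let $z'$ be the largest. Then $\hat Q((z',z])>2^{k+2}K\theta$, and \eqref{eq:freq} gives $Q((z',z])\ge2^kK\theta=\sigma_{h+1}^k$. On the other hand,
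\[
Q((z',z])=ks(z)^{k-1}\,(s(z')-s(z))\le s(z')^k .
\]
Thus $s(z')\ge\sigma_{h+1}$, as required. Since $s\le1$, there are $O(\log(1/\eps))$ passes.

\medskip
In total, Steps 2 and 3 use $\tO(K\log(1/\eps))$ measurements and $O(\log(1/\eps))$ probes. This gives the second alternative.
\end{proof}

\subsection{Analysis of the algorithm}

\begin{lemma}\label{lem:learner}
Suppose a clean run of \textsc{Learner}$(\lambda)$ submits $b_1,\dots,b_t$, where $t\le T$. Let $W=\sum_{t'\le t}F(b_{t'})$. Then $\sum_{t'\le t}\big(\max_\cB u-u(b_{t'})\big)=\tO(1+\psi(W))$.
\end{lemma}
\begin{proof}
A maximizer of $u$ is never eliminated, and every bid in $A_r$ is within $8\beta_1\eps_r$ of it. Stage $r$ lasts at least $1/\eps_r$ rounds, so there are $O(\log 2T)$ stages, and $\log(1/\eps_r)=\tO(1)$.

Consider a stage, possibly unfinished, with parameters $\eps$ and $q$ and with $t_0$ rounds. It contributes $O(\eps t_0)$. The extra plays ensure $qt_0\le2W$. In the first alternative of Lemma~\ref{lem:survey}, $(\eps t_0)^2=\tO(qt_0+\eps t_0)$, so $\eps t_0=\tO(1+\sqrt W)$. This suffices, because $\sqrt W\le1+\psi(W)$. In the second alternative, $t_0=O(W)$ and $t_0=\tO(\min\{n\eps^{-2},\eps^{-2-\gamma}\})$. Hence $\eps t_0=\tO(\min\{\sqrt{nt_0},\,t_0^{\alpha}\})=\tO(\psi(W))$.
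\end{proof}

We now turn to the budget. Bars denote conditional expectations given the past and the current bids, and sums over $t$ run up to $\tau$. Let $u_{i,\lambda}$ be the function $u$ of platform $i$, and define
\[
g(\lambda)=\lambda\rho+k\sum_{i}\max_{b\in\cB}u_{i,\lambda}(b).
\]
Let $\lambda^*$ minimize $g$ on $[0,\Lambda]$, with value $g^*$. Since $v\le\Lambda p$, we have $g^*\le g(\Lambda)=\Lambda\rho$.

For any policy and any $\lambda\in[0,\Lambda]$, we have $\bar R_t\le g(\lambda)+\lambda(\bar C_t-\rho)$, and $g(\lambda)\ge\lambda\rho$. Summing over $t$ and taking expectations gives
\begin{equation}\label{eq:dual}
OPT\le Tg(\lambda)+O(m).
\end{equation}
For our algorithm, let $\Delta_t=g(\lambda_t)+\lambda_t\bar x_t-\bar R_t$. This is nonnegative, and it equals $k$ times the total suboptimality of the learners in round $t$. We have
\begin{equation}\label{eq:sandwich}
g^*+\lambda_t\bar x_t-\Delta_t\ \le\ \bar R_t\ \le\ g^*+\lambda^*\bar x_t .
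\end{equation}
Write $t\in I$ if cell $I$ is used in round $t$. From now on $X_I^e$ denotes the final value of a counter, and $\bar X_I^e$ the same sum with $\bar x_t$ in place of $x_t$.

\begin{claim}\label{cl:good}
We can choose $\Gamma=\tO(\Psi)$, with $\Gamma\ge\Lambda km$, so that with probability at least $1-1/(mT)$:
\begin{enumerate}
\item[(i)] $\sum_t(y-y_t)x_t\le\Gamma$ for all $y\in[0,\Lambda]$;
\item[(ii)] $\Lambda|X_I^e-\bar X_I^e|\le\Gamma$ for every cell $I$ and $e\in\{0,1\}$;
\item[(iii)] $\sum_{t\in I}\Delta_t\le\Gamma$ for every cell $I$.
\end{enumerate}
\end{claim}
\begin{proof}
Note that $\Psi\ge\sqrt{mB}\ge m$. We have $|x_t|\le km$ and $\sum_t|x_t|\le2B+km$, so $\sum_tx_t^2=O(mB)$. The regret bound for projected gradient steps \cite{Zinkevich} bounds the sum in (i) by $\frac12\Lambda^2\sqrt{mB}+\frac12\sum_tx_t^2/\sqrt{mB}=O(\sqrt{mB})$.

For adapted $Z_t\in[0,km]$, Freedman's inequality \cite{Freedman}, with a union bound over dyadic ranges of the variance, gives
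\[
\Big|\sum_t(Z_t-\bar Z_t)\Big|=O\Big(\sqrt{mL\textstyle\sum_t\bar Z_t}+mL\Big)
\]
with probability at least $1-(2mT)^{-3}$. Taking $Z_t=C_t$ shows that $\sum_t\bar C_t=\tO(B)$. At most $T$ cells are used. For each, taking $Z_t=a_tC_t\ind\{t\in I\}$ and $Z_t=(1-a_t)C_t\ind\{t\in I\}$ gives (ii).

At most $mT$ learners are used. Each receives fresh reports, so pausing does not affect it, and all runs are clean with the required probability. Fix a cell, and let $W_i$ be the quantity $W$ of Lemma~\ref{lem:learner} for its learner on platform $i$. Since $F\le\Lambda c$, we have $\sum_iW_i=\tO(B)$. Concavity of $\psi$ gives $\sum_i(1+\psi(W_i))=\tO(\Psi)$, which proves (iii). None of these bounds depends on $\Gamma$.
\end{proof}

One round changes $w_I|X_I^e|$ by at most $\Lambda km\le\Gamma$. So the splitting rule ensures
\begin{equation}\label{eq:counter}
w_I|X_I^e|\le2\Gamma\qquad\text{for all }I,e.
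\end{equation}

\begin{claim}\label{cl:cells}
On the event of Claim~\ref{cl:good}, only $O(\log 2T)$ cells are created.
\end{claim}
\begin{proof}
By \eqref{eq:sandwich}, $(\lambda_t-\lambda^*)\bar x_t\le\Delta_t$. Multiply by $a_t$ or by $1-a_t$, sum over $t\in I$, and use (ii) and (iii). This gives
\begin{equation}\label{eq:sign}
(\lambda^*-\ell_I)X_I^e\ge-2\Gamma\qquad(e=0,1).
\end{equation}
Define
\[
H_I=\sum_{t\in I}(\lambda^*-y_t)x_t=(\lambda^*-\ell_I)(X_I^0+X_I^1)-w_IX_I^1 .
\]
By \eqref{eq:counter} and \eqref{eq:sign}, every cell has $H_I\ge-6\Gamma$.

Call $I$ \emph{far} if $|\lambda^*-\ell_I|\ge11w_I$, and \emph{near} otherwise. If a far cell is split, one of its counters has $|(\lambda^*-\ell_I)X_I^e|>11\Gamma$. By \eqref{eq:sign} this product is positive, so $H_I\ge7\Gamma$.

Let $S_f$ and $S_n$ count the far and near cells that are split. There are $2S_f+2S_n+1$ cells in all. By (i),
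\[
\Gamma\ge\sum_IH_I\ge7\Gamma S_f-6\Gamma(S_f+2S_n+1),
\]
so $S_f\le12S_n+7$. There are at most $22$ near cells of each width. A cell can split only if $w_I(2B+km)>\Lambda km$, which leaves $O(\log 2T)$ widths. Hence $S_n=O(\log 2T)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $k$ and $p_0$, and let $\alpha$ be given by \eqref{eq:kappa}. For every set of $n$ positive bids, all distributions $\cD_i$, and $m\le B\le kmT$, Algorithm~\ref{alg:main} has regret
\[
\tO\Big(\min\big\{\sqrt{mnB},\ m^{1-\alpha}B^{\alpha}\big\}\Big).
\]
\end{theorem}
\begin{proof}
Work on the event of Claim~\ref{cl:good}. Sum the left inequality in \eqref{eq:sandwich}, and use (ii), (iii) and Claim~\ref{cl:cells}:
\[
\sum_t\bar R_t\ge\tau g^*+\sum_t\lambda_tx_t-\tO(\Gamma).
\]
Next, $\sum_t\lambda_tx_t=\sum_ty_tx_t-\sum_Iw_IX_I^1$. By (i) and \eqref{eq:counter}, this is at least $y\sum_tx_t-\tO(\Gamma)$ for every $y\in[0,\Lambda]$.

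If $\tau=T$, take $y=0$. If $\tau<T$, then $\sum_tx_t>(T-\tau)\rho$, and $y=\Lambda$ gives $y\sum_tx_t\ge(T-\tau)g^*$. In both cases $\sum_t\bar R_t\ge Tg^*-\tO(\Gamma)$. The failure event costs $O(1)$ in expectation, since $Tg^*\le\Lambda kmT$. The forfeited round costs $O(m)$. So the expected value collected is at least $Tg^*-\tO(\Psi)$, and \eqref{eq:dual} completes the proof.
\end{proof}

\subsection{Two cases with square-root regret}

Exponents above $1/2$ require both that values depend on prices and that some bids win almost every auction.

\begin{proposition}\label{prop:escape}
Suppose one of the following is known to hold on every platform.
\begin{enumerate}
\item[(a)] $\E[v\mid p]/p$ is nonincreasing in $p$, as it is when $v$ and $p$ are independent.
\item[(b)] $s(\max\cB)\ge s_0$ for a known constant $s_0>0$.
\end{enumerate}
Then for every fixed $k$ and every $B\ge m$, regret $\tO(\sqrt{mB})$ is attainable without win counts. In case (b) the constant also depends on $s_0$.
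\end{proposition}
\begin{proof}
It suffices to obtain Lemma~\ref{lem:survey} with $K=1$ for the sets $A_r$. The rest of the analysis then applies with $\gamma=0$. In case (b) we always use Step 1, since $1-f\ge s_0^k$ keeps the coefficients in \eqref{eq:series} bounded.

In case (a), the piecewise linear interpolation of the points $(c(b),u(b))$, $b\in A$, is concave. For $A=A_r$ and $\eps=\eps_r$, its oscillation is at most $8\beta_1\eps$. At distance at least $x$ from both ends, its slope is therefore at most $8\beta_1\eps/x$ in absolute value.

Replace Steps 2 and 3 by a sweep that runs until it finishes, with the step $5\eps$ replaced by $\max\{5\eps,\hat x/100\}$, where
\[
\hat x=\min\{\hat c(\max A)-\hat c(a_l),\ \hat c(a_l)-\hat c(\min A)\}.
\]
The estimated distance from the top grows geometrically, and then the distance to the bottom shrinks geometrically. So there are $O(\log(1/\eps))$ steps. Steps of size $5\eps$ give error at most $11\Lambda^2\eps$, as before. In a longer step, the skipped bids have $c$ within $\hat x/50$ of $c(a_l)$ and at distance at least $\hat x/2$ from both ends. Their error is at most $8\beta_1\eps/25+2\Lambda\eps$. Both errors are at most $\beta_1\eps$ once $\beta_1$ is large enough.
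\end{proof}

\section{Continuous Bid Spaces}\label{sec:cont}

The bound $m^{1-\alpha}B^\alpha$ depends on $n$ only through logarithms, so a very fine grid is affordable.

\begin{theorem}\label{thm:cont}
Let $\cB=[0,1]$ and $B\ge m$. Suppose every price distribution has a density bounded by a known $M\ge1$. Then regret $\tO(m^{1-\alpha}B^\alpha)$ is attainable, where $\tO$ hides powers of $\ln(2mMT)$. Under assumption (a) of Proposition~\ref{prop:escape}, regret $\tO(\sqrt{mB})$ is attainable.
\end{theorem}
\begin{proof}
Use the grid $\{0,1/n,\dots,1\}$ with $n=\lceil MT\rceil$. Rounding a bid down changes $u_{i,\lambda}$ by at most $\Lambda/T$. So passing from the grid to $[0,1]$ increases $Tg(\lambda)$ by $O(m)$. By \eqref{eq:dual}, the continuous optimum is at most $Tg^*+O(m)$, where $g^*$ refers to the grid. The proofs above compare the algorithm with $Tg^*$.
\end{proof}

Since $\alpha<2/3$, the $\Omega(m^{1/3}B^{2/3})$ lower bound sketched in \cite[Section~5]{ACLSS} cannot hold for a fixed batch size, a fixed reserve and bounded price densities. That sketch uses a mean reward that rises and then falls with the bid, whereas the expected value won in a second-price auction is nondecreasing in the bid. The next section shows that exponents arbitrarily close to $2/3$ do occur.

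\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $k$, $p_0$ and $\eta>0$. If single wins are visible, $\eta=0$ is also allowed. There is a constant $\beta$ with the following property. Whenever $n\ge\beta$ and $\beta m\le B\le mT/\beta$, there is a set of $n$ positive bids such that every algorithm has, on some instance, regret at least
\[
\frac{1}{\beta\sqrt{\ln(B/m)}}\ \min\Big\{\sqrt{mnB},\ m\,(B/m)^{\alpha-\eta}\Big\}.
\]
For $\cB=[0,1]$ the same holds with $n=\infty$. All prices have one density, which is bounded by $2/(1-p_0)$ and may be revealed to the algorithm.
\end{theorem}

\paragraph{The markets.}
In the visible case, put $a=1$ and $\gamma'=\gamma$, and report win counts, which can only help the algorithm. In the hidden case, put $\gamma'=\gamma-1/(a\kappa)>0$, where the integer $a$ is so large that $(1+\gamma')/(2+\gamma')\ge\alpha-\eta$. Constants in this section may also depend on $a$. For a small $\eps>0$, chosen later, let
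\[
K_0=\lceil10^4\Lambda\rceil,\qquad K=\min\{n,\lfloor K_0\eps^{-\gamma'}\rfloor\}\ge K_0 .
\]

For a parameter $D\le D_0$, prices have density
\[
f(p)\ \propto\ \min\{1+D-p,\ (1-p_0)/2\}^{a-1}\qquad(p_0\le p\le1).
\]
We take the constant $D_0\le(1-jp_0)/4$. Then $f$ is nonincreasing, $f\le2/(1-p_0)$, $f(p)\asymp(1+D-p)^{a-1}$, and $s(1-D)=O(D^a)$. We also make $D_0$ so small that $s(1-D)\le p_0/2$. This gives
\begin{equation}\label{eq:cost}
p_0/2\le c(1-D)\le c(1)\le2c(1-D).
\end{equation}

Values are $0$ or $1$. In the null market $\cD^0$, the joint densities of the price with $v=1$ and with $v=0$ are $f_1(p)=f(p)p/2$ and $f_0=f-f_1$. So every bid yields expected value equal to half its expected cost.

Divide $(1-D,1]$ into \emph{windows} $I_1,\dots,I_K$ of width $w=D/K$. Let $\Delta_l$ equal $2\eps/w$ on the lower half of $I_l$, $-2\eps/w$ on its upper half, and $0$ elsewhere. Market $\cD^l$ has joint densities $f_1+\Delta_l$ and $f_0-\Delta_l$, so its price density is still $f$. In this market the expected value per auction is
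\begin{equation}\label{eq:bump}
c(b)/2+\textstyle\int_0^b\Delta_l .
\end{equation}
The second term lies in $[0,\eps]$, vanishes outside $I_l$, and equals $\eps$ at the midpoint of $I_l$. The bid set contains all $K$ midpoints and is otherwise arbitrary.

There is a constant $\beta_0\in(0,1)$ such that $K\eps\le\beta_0D^a$ implies $|\Delta_l|\le\frac12\min\{f_0,f_1\}$. We set $D=D_0$ if $k=1$, and $D=(K\eps/\beta_0)^{1/a}$ otherwise. For small $\eps$, both $D\le D_0$ and $K\eps\le\beta_0D^a$ hold. Note that $w\ge\eps$.

Let $P_b^l$ be the law of the report at bid $b$ in market $\cD^l$. The main step is to show that one report says hardly more about all the windows together than a direct test says about one.

\begin{lemma}\label{lem:info}
For every $b\in[0,1]$, we have $\sum_{l=1}^K\mathrm{KL}(P_b^0\,\|\,P_b^l)=O(\eps^2\ln(1/\eps))$. The sum is zero if $b\le1-D$.
\end{lemma}

\begin{proof}
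The second statement is clear, so let $b>1-D$, and write $s=s(b)=O(D^a)$. Since $P_b^l\ge2^{-k}P_b^0$,
\[
\mathrm{KL}(P_b^0\|P_b^l)\le\int\frac{(P_b^l-P_b^0)^2}{P_b^l}\le2^k\int\frac{(P_b^l-P_b^0)^2}{P_b^0}.
\]
Split the difference $P_b^l-P_b^0$ according to the number $i$ of wins and the sequence of their values. There are $O(1)$ parts, so by Cauchy--Schwarz we may treat them separately. For each part, we may replace the denominator by any component of $P_b^0$ that lives on the same reports. The part $i=0$ vanishes.

\medskip\noindent\emph{One win.}
The difference is $\pm ks^{k-1}\Delta_l(x)$ at spend $x\le b$, and $\sum_l\int\Delta_l^2=4K^2\eps^2/D$.

In the visible case, $f\asymp1$ and the null density of a single win is $\Omega(s^{k-1})$. The contribution, summed over $l$, is $O(D^{k-2}K^2\eps^2)$. If $k=1$, then $D$ and $K$ are constants. If $k\ge2$, then $D^{k-2}K^2=O(K^\kappa\eps^{\kappa-2})=O(1)$. So the contribution is $O(\eps^2)$.

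In the hidden case we use the component with $j$ wins as the denominator. Let $x\in(1-D,b]$. Then $p_0+3D_0/j\le x/j\le1/2$. Also $b\ge3/4$, and $f_0,f_1=\Omega(1)$ on $[p_0,3/4]$. Taking all $j$ prices close to $x/j$ shows that the null density at spend $x$ is $\Omega(s^{k-j})$, both for $R=0$ and for $R=1$. The contribution is therefore
\[
O\big(s^{k+j-2}K^2\eps^2/D\big)=O\big(K^\kappa\eps^{\kappa-2-1/a}\cdot\eps^2\big)=O(\eps^2).
\]
Here we used $s=O(K\eps)$, $D\ge\eps^{1/a}$ and $\gamma'\kappa=\kappa-2-1/a$.

\medskip\noindent\emph{Two or more wins.}
Fix $2\le i\le k$. Describe a winning price by its distance $y=b-p\in[0,Y_0]$ from the bid, where $Y_0=b-p_0\ge3D$. Describe total spend by the sum of these distances. Let $g$ be the density $f$ in this coordinate, set to zero outside $[0,Y_0]$. Let $\Delta$ be $\Delta_l\ind\{p\le b\}$ in the same coordinate. Put $\varphi(y)=(D+y)^{a-1}$. This function is nondecreasing, and $\varphi(2y)=O(\varphi(y))$.

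In either market and for either value, the joint density of a winning price is $\asymp g\asymp\varphi$ on $[0,Y_0]$. We call these densities \emph{factors}. The difference of two $i$-fold convolutions of factors telescopes into $i$ terms $\pm\Delta*H$, where $H$ is a convolution of $i-1$ factors. The common weight $\binom kis^{k-i}$ is $O(1)$. So it suffices to bound
\[
\int\frac{(\Delta*H)^2}{g^{*i}} .
\]
We need two estimates.

First, $\Delta*H$ is supported on $0\le y\le D+(i-1)Y_0\le(i-\frac12)Y_0$. On this range,
\begin{equation}\label{eq:denom}
g^{*i}(y)=\Omega\big(y^{i-1}\varphi(y)^i\big).
\end{equation}
To see this, restrict the first $i-1$ summands to lie within $y/(2i^3)$ of $y/i$. Then all $i$ summands lie in $[y/(2i),Y_0]$.

Second, on $(-\infty,2Y]$ each factor has supremum and total variation $O(\varphi(Y))$, and integral $O(Y\varphi(Y))$. Indeed, a factor is the truncation of a monotone function times a bounded linear function, plus at most three jumps of size $O(D^{a-1})$. Apply the supremum or the derivative to one factor and integrate the others. This shows that on $(-\infty,2Y]$,
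\begin{equation}\label{eq:var}
\sup H+\mathrm{Var}(H)=O(V),\qquad V=Y^{i-2}\varphi(Y)^{i-1},
\end{equation}
where $\mathrm{Var}$ denotes total variation.

Split the integral into shells $[Y,2Y]$, where $Y\le k$ is a power of two. Because $i\ge2$, on each shell \eqref{eq:denom} gives
\begin{equation}\label{eq:ratio}
V^2/g^{*i}(y)=O\big(Y^{i-3}\varphi(Y)^{i-2}\big)=O(1/Y).
\end{equation}
Since $\|\Delta\|_1\le2\eps$ and $\|\Delta\|_\infty\le2\eps/w$, on the shell we also have
\begin{equation}\label{eq:sup}
|\Delta*H|=O\big(\eps V\min\{1,Y/w\}\big).
\end{equation}

Windows above $b$ contribute nothing. At most two windows meet $(b-w,b]$. For each of these, \eqref{eq:ratio} and \eqref{eq:sup} bound a shell by $O(\eps^2\min\{1,Y/w\}^2)$. The sum over shells is $O(\eps^2\ln(1/\eps))$.

Every other window lies entirely below $b$, at a distance $y_l\ge w$. For such a window $\Delta$ has integral zero. It is the derivative of a tent function $\Theta$ with $\|\Theta\|_1=\eps w/2$. Thus $\Delta*H=\Theta*dH$, and by \eqref{eq:var} the integral of $|\Delta*H|$ over the shell is $O(\eps wV)$. Multiplying by \eqref{eq:sup} and using \eqref{eq:ratio} bounds the shell by $O(\eps^2w/Y)$. Only shells with $2Y\ge y_l$ contribute, so the window contributes $O(\eps^2w/y_l)$. The distances $y_l$ are spaced $w$ apart, so these windows contribute $O(\eps^2\ln K)$ in total. Finally, $K\le1/\eps$.
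\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=\lceil8\Lambda B/(kT)\rceil$. For large $\beta$ we have $h\le m$ and $km\le B$. Form $h$ disjoint groups of $m'=\lfloor m/h\rfloor$ platforms. In each group $e$, independently choose a uniformly random pair $\theta_e=(i,l)$ of a platform and a window. That platform has market $\cD^l$. All other platforms have market $\cD^0$.

\medskip\noindent\emph{The benchmark.}
Consider the policy that bids the midpoint of the chosen window on each chosen platform, and $0$ elsewhere. By \eqref{eq:cost}, its expected spend over $T$ uninterrupted rounds is at least $hkTp_0/2\ge4B$. By a Chernoff bound, it fails to exhaust the budget with probability at most $e^{-B}$. So its expected spend through round $\tau$ is at least $B-1$. By \eqref{eq:bump},
\[
OPT\ge\Big(\frac12+\frac{\eps}{c(1)}\Big)B-O(m).
\]

\medskip\noindent\emph{An arbitrary algorithm.}
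For $\theta=(i,l)$, let $S_\theta$ be the algorithm's spend on platform $i$ in the rounds $t\le\tau$ with $b_t(i)\in I_l$. Each such round has expected spend at least $kc(1)/2$. By \eqref{eq:bump}, the algorithm's expected value is at most
\[
\frac B2+\frac{2\eps}{c(1)}\sum_e\E S_{\theta_e}+O(m).
\]
We will show that $\sum_e\E S_{\theta_e}\le B/4$. Since $c(1)\le1$, the regret averaged over the instances is then at least $\eps B/2-O(m)$.

We always have $S_\theta\le\min\{2B,kT\}\le16\Lambda B/h$. For the last inequality, use $2B$ if $h=1$ and $kT$ if $h\ge2$. Call a group \emph{heavy} if its total spend exceeds $512\Lambda B/h$. There are at most $h/(256\Lambda)$ heavy groups, and they contribute at most $B/16$ to $\sum_eS_{\theta_e}$.

Now fix a group $e$ and the choices in all other groups. Stop the process at $\tau$ or when group $e$ becomes heavy, whichever comes first. Let $S'_\theta$ be the stopped value of $S_\theta$. It equals $S_\theta$ if the group is not heavy. The stopped spend of the group is at most $512\Lambda B/h+km'\le513\Lambda B/h$.

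Let $\mathbb P^\theta$ be the law of the stopped history when $\theta_e=\theta$. Let $\mathbb P^0$ be its law when all markets in group $e$ are null. By \eqref{eq:cost}, the expected number of bids above $1-D$ in this group is $O(B/h)$ under $\mathbb P^0$. The chain rule and Lemma~\ref{lem:info}, together with $m'\ge m/(2h)$, give
\[
\frac1{m'K}\sum_\theta\mathrm{KL}(\mathbb P^0\|\mathbb P^\theta)=O\Big(\frac{B\,\eps^2\ln(1/\eps)}{mK}\Big).
\]
By Pinsker's and Jensen's inequalities,
\[
\frac1{m'K}\sum_\theta\E^\theta S'_\theta\ \le\ \frac{513\Lambda B}{hK}+\frac{16\Lambda B}{h}\cdot O\bigg(\sqrt{\frac{B\,\eps^2\ln(1/\eps)}{mK}}\bigg).
\]
The first term is at most $B/(16h)$, because $K\ge K_0$. So is the second, provided that
\begin{equation}\label{eq:cond}
\eps^2\ln(1/\eps)\le\beta_2Km/B
\end{equation}
for a small constant $\beta_2\in(0,1)$. Summing over the groups and adding the heavy ones gives $\sum_e\E S_{\theta_e}\le3B/16$.

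\medskip\noindent\emph{Choice of $\eps$.}
Put $x=B/m$ and
\[
\eps=\sqrt{\frac{\beta_2}{2\ln x}}\ \min\Big\{\sqrt{n/x},\ x^{-1/(2+\gamma')}\Big\}.
\]
For large $x$, this is as small as the construction requires, and $\ln(1/\eps)\le2\ln x$. Hence $\eps^2\ln(1/\eps)\le\beta_2\min\{n,\eps^{-\gamma'}\}/x$, which implies \eqref{eq:cond}. Also $\eps x=\Omega(\sqrt{x/\ln x})$, so for large $x$ the regret is at least $\eps B/4$. This is the claimed bound, because $1-1/(2+\gamma')\ge\alpha-\eta$. The argument allowed the algorithm to use any bid in $[0,1]$, so it also covers continuous bids.
\end{proof}

\section{Conclusion}

For a fixed batch size and reserve, the regret exponent of multi-platform bidding from batch totals is $(2\kappa-2)/(3\kappa-2)$. The effective batch size $\kappa$ combines three choices made by the platform: how many auctions it pools, whether it reports the number of wins, and where it sets the reserve.

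Several questions remain. When single wins are hidden, our bounds still differ by an arbitrarily small power of $B/m$. Our constants grow quickly with $k$ and $1/p_0$, so the results do not describe batches that grow with the budget. Finally, we assumed a fixed number of independent auctions per round. Random traffic volumes and correlation between rounds may lead to different rates.

\end{document}
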